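# Collectives of Boltzmann Learners Attain the Semidefinite Ratio of Every Finite Constraint Family in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The design problem for collectives asks for private utilities under which simple self-interested learners produce a large value of a world utility $G$. We treat every $G$ on $n$ variables that is a positively weighted sum of terms from a fixed finite family of nonnegative functions of finitely many finite-valued variables. After a local change of coordinates, each agent has two moves and is paid a Wonderful Life Utility of an extension of $G$. The agents run a synchronized, slightly noisy Boltzmann rule, and each adjusts its own temperature. After $O(\log^{10} n)$ steps, each variable is read off from nearby agents through a random table that does not depend on $G$ or $n$. The expected world utility is at least $(\alpha-\varepsilon)\max G$, where $\alpha$ is the integrality ratio of the family's basic semidefinite relaxation and $\varepsilon>0$ is fixed. Under the Unique Games Conjecture, exceeding $\alpha$ is NP-hard.

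For Ising spin glasses without fields, the same learners approach the Goemans–Williamson ratio with no change of coordinates and no table. The time is polylogarithmic if, for example, degrees are bounded and coupling ratios are polynomial. With the team game utility, any learning algorithms need $\Omega(n/\log n)$ steps to beat chance by a constant, even on a chain of spins.

## Introduction

Wolpert's theory of collectives [17] studies agents that each try to raise a private utility, in a system that is judged by a world utility $G$. Its central equation separates three questions:

- Do the agents do well by their own utilities (term 3)?
- Are those utilities factored, that is, aligned with $G$ (term 2)?
- Is $G$ large where no single agent can raise it (term 1)?

The Wonderful Life Utility (WLU) [17, 18] is designed for terms 2 and 3. The argument for it rests on premises about the learners, and term 1 is set aside. The theory therefore gives no lower bound on the world utility that a collective reaches.

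Term 1 is a real obstacle. In a ferromagnetic ring with spins $++--++--\cdots$, every agent plays a best response, yet only half of the bonds are satisfied. Random play does as well.

This paper proves a lower bound for an explicit collective. For every finite family of local terms, Boltzmann learners paid by the WLU reach, up to $\varepsilon$, the approximation ratio of the basic semidefinite relaxation in polylogarithmically many steps (Thm. 3). In general this uses a change of coordinates and a read-out table. For spin glasses without fields neither is needed, at a cost in time when the graph is very irregular (Thm. 2). The team game, in which every agent is paid $G$, can need nearly linear time to do anything useful (Thm. 4).

Raghavendra [14] showed that, under the Unique Games Conjecture, beating the semidefinite ratio by any constant is NP-hard. A proof of that conjecture has been announced [13]. We use neither result in our proofs. Together they say that a polynomial-time central planner has no better worst-case ratio than the collective, unless P = NP.

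Among earlier guarantees for learners, the price of anarchy of cut games is $1/2$ [5], and log-linear learning selects global optima in the long run, with no polynomial time bound in general [12]. In distributed computing, [4] obtains ratio $1-\varepsilon$ for Max-Cut with unbounded messages and computation, and ratio $1/2$ on general graphs with bounded messages. The semidefinite ratio of every family is attained by centralized algorithms [15, 16], and by polynomially many rounds of message passing between vectors [19]. Each of our agents keeps five numbers while it learns, and sees only its own moves and payoffs.

Several ingredients are borrowed. Reinforcement by cumulative payoff follows [6]. The temperature rule resembles entropy tuning in reinforcement learning [8] and amplitude feedback in analog spin systems [10]. Adjusting diagonal dual variables against a spectral potential is the method of [1, 9, 11]. The read-outs adapt [7] and [15]. The main new step is Lemma 1, which controls the nonlinear, sampled dynamics in logarithmically many stages with no global normalization.

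Section 1 defines the collective. Section 2 shows that it solves a semidefinite program, and Section 3 draws the consequences for world utility. All proofs are in App. A.

## 1 The Collective

### (i) Spin glasses and their private utilities

There are $N$ agents, with moves $x_i\in\{-1,1\}$. A **spin glass** is a utility

$$H(x)=c+\tfrac12\sum_{i<j}J_{ij}x_ix_j,$$

where $J$ is symmetric with zero diagonal, together with positive **scales** $d_i\ge\sum_j|J_{ij}|$. Put

$$W=\tfrac12\sum_i d_i,\qquad p_i=\frac{d_i}{2W},\qquad P_{ij}=\frac{J_{ij}}{d_i},\qquad B=\frac{I+P}{2}.$$

The matrix $B$ is self-adjoint for $\langle x,x'\rangle=\sum_ip_ix_ix_i'$, with spectrum in $[0,1]$, and $H(x)=c-W/2+W\langle x,Bx\rangle$. A dot and $|\cdot|$ denote the ordinary Euclidean product and norm.

The private utility of agent $i$ is the WLU that clamps its spin to 0, rescaled and shifted:

$$g_i(x)=\frac12+\frac{H(x)-H(x\text{ with }x_i=0)}{d_i}=x_i(Bx)_i\in[0,1].$$

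This is a difference utility in the sense of [17], so it is factored with respect to $H$. If $d_i=\sum_j|J_{ij}|$, it is the weighted fraction of the agent's bonds that are satisfied.

Two numbers govern the running time:

$$\Lambda=\ln(1/\min_ip_i)\ge\ln N,\qquad \kappa=1+\max_j\sum_iP_{ij}^2.$$

Note that $\kappa-1$ is at most the largest number of bonds at a spin. It is also at most $\max_i d_i/\min_i d_i$.

### (ii) Microlearning and macrolearning

The agents share a clock, but no random numbers. Agent $i$ has a **bias** $m_i$ and a **temperature** $T_i$. We write $T$ for the diagonal matrix of temperatures.

A **stage** lasts $R$ steps. At each step, each agent independently draws a move with mean $m_i$. At the end of the stage it forms

$$Q_i=\frac{(\text{payoff earned with }+1)-(\text{payoff earned with }-1)}{R}+sZ_i,$$

where $Z_i$ is a fresh standard Gaussian. It then adopts the Boltzmann distribution proportional to $\exp(x_iQ_i/T_i)$. With $\bar x$ the average joint move of the stage, this reads

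$$Q=B\bar x+sZ,\qquad m_i\leftarrow\tanh(Q_i/T_i).\tag{1}$$

An **episode** of length $\ell$ resets the biases to 0 and runs $\ell$ stages. Its **outcome** is the final bias vector.

A **season** consists of $L$ episodes, of lengths $1,\dots,L$. Let $b_i$ be the mean of the squares of agent $i$'s $L$ outcomes. At the end of the season the agent sets

$$T_i\leftarrow T_i\,[1+\gamma(b_i-\sigma^2)].\tag{2}$$

Intuitively, an agent heats up if it has been too decisive and cools down otherwise. This is the only macrolearning we use.

A **run** consists of $K$ seasons, starting from $T=I$. The **tally** $\xi_i$ is the sum of agent $i$'s $KL$ outcomes, divided by $\sqrt{KL\sigma^2}$.

### (iii) The parameters

Let $1/\delta\ge10$ be an integer. Let $L$ be the least positive integer with $\delta L\ge2\Lambda+11\ln L+16$, and set

$$\sigma^2=\frac1{40L^2},\quad \gamma=\frac{\sigma^2}{4L},\quad s^2=\delta\gamma,\quad R=\Big\lceil\frac{\sqrt\kappa}{s^2}\Big\rceil,\quad K=\frac1{\delta^2\gamma\sigma^2}.$$

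Then $1/\delta\le L=O(\delta^{-1}(\Lambda+\ln\delta^{-1}))$, and the number of steps in a run is

$$KRL(L+1)/2=O\big(\sqrt\kappa\,\delta^{-13}(\Lambda+\ln\delta^{-1})^{10}\big).\tag{3}$$

## 2 What the Collective Computes

### (i) The vector relaxation

For unit vectors $u_1,\dots,u_N$, define $H(u)$ by replacing $x_ix_j$ with $u_i\cdot u_j$. Let $H^*$ be the maximum of $H(u)$, so that $H^*\ge\max_xH(x)$.

**Theorem 1** *For every spin glass, the tallies have the same joint distribution as $(X\cdot v_1,\dots,X\cdot v_N)$. Here the $v_i\in\mathbb R^{KL}$ are random nonzero vectors with entries in $[-\delta^3,\delta^3]$, and $X$ is an independent vector of uniform signs. With $u_i=v_i/|v_i|$,*

*i) $E\sum_ip_i\,\big||v_i|^2-1\big|\le\delta$;*

*ii) $E\,H(u)\ge H^*-5\delta W$.*

The vector $v_i$ is agent $i$'s rescaled history of outcomes. No agent stores it, but the tallies are a random projection of these histories.

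By (i), a typical outcome has size only $O(\sigma)$. The agents are nearly indifferent while they learn, and the solution is carried by the correlations among their small biases.

### (ii) Unstable modes are heated

Near $m=0$, Eq. 1 multiplies the bias by $A=T^{-1}B$. A diagonal change of basis turns $A$ into the positive semidefinite matrix

$$M_{ij}=\frac{p_iB_{ij}}{\sqrt{p_iT_i\,p_jT_j}}.$$

Let $\lambda$ be its largest eigenvalue. Since $M_{ii}=1/(2T_i)$,

$$1/T_i\le2\lambda\quad\text{for all }i.\tag{4}$$

Define

$$\Phi=\operatorname{tr}M^{2L},\qquad \mu_i=(M^{2L})_{ii}/\Phi,\qquad \Phi^*=4e^{2\Lambda}/s^2.$$

The probability distribution $\mu$ says where the fastest-growing modes lie.

**Lemma 1** *If a season starts at temperatures with $\Phi>\Phi^*$, then $E\sum_i\mu_ib_i>2\sigma^2$.*

The difficulty is that a spread-out mode may need amplification by about $\sqrt N$ before any agent notices it. Meanwhile other agents may saturate and disturb it. The lemma holds however many agents saturate. It says that agents on the unstable modes become decisive, so that Eq. 2 heats them.

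**Lemma 2** *Let $\lambda_\tau$ be the value of $\lambda$ after $\tau$ seasons. Then $E\lambda_\tau\le1+\delta$ for $0\le\tau\le K$.*

So the temperatures stay nearly feasible for the dual of the vector relaxation.

### (iii) Outcomes match the dual bound

**Lemma 3** *At any fixed temperatures, the outcome $m$ of an episode of length at most $L$ satisfies*

$$E\langle m,Bm\rangle\ge E\sum_ip_iT_im_i^2-\delta\sigma^2\lambda.$$

Thus the histories achieve nearly the value that the temperatures give as an upper bound. This is the reason for Thm. 1.

## 3 The World Utility of the Collective

### (i) Spin glasses

Take $d_i=\sum_j|J_{ij}|>0$ and $c=W/2$. Then $G=H$ is the total weight of satisfied bonds. When $J\le0$ it is the weight of a cut. Let $\alpha_{GW}=0.878\ldots$ be the constant of [7].

**Theorem 2** *After one run, whose length is given by Eq. 3, let each agent play $x_i=\operatorname{sgn}\xi_i$. Then, with absolute implied constants,*

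*i) $E\,G(x)\ge(\alpha_{GW}-O(\delta))\max G$;*

*ii) if $\max G\ge(1-\eta)W$, then $E\,G(x)\ge(1-\sqrt{\eta+5\delta}-O(\delta))W$.*

### (ii) New coordinates for a general world utility

Write $[q]=\{1,\dots,q\}$ and $\Omega=[q]^k$. Fix a finite family $\mathcal F$ of functions $\Omega\to[0,1]$, none identically zero. An **$\mathcal F$-utility** on $z\in[q]^n$ has the form

$$G(z)=\sum_ew_eG_e(z_e),\qquad w_e>0,\quad\sum_ew_e=1,$$

where $G_e\in\mathcal F$ and $z_e$ lists $k$ distinct variables. For a variable $i$ of term $e$ and $a\in\Omega$, we write $a_i$ for the corresponding entry of $a$. Variables in no term are ignored.

The **basic semidefinite relaxation** [14, 15] maximizes $\sum_ew_eE_{\nu_e}G_e$ over distributions $\nu_e$ on $\Omega$ and vectors $v_0,v_{i,c}$ such that

$$\sum_cv_{i,c}=v_0,\qquad v_{i,c}\cdot v_{j,c'}=\nu_e(a_i=c,\ a_j=c')\quad\text{for all }i,j\in e.$$

Call its value $\mathrm{SDP}(G)$. The **semidefinite ratio** $\alpha_{\mathcal F}$ is the infimum of $\max G/\mathrm{SDP}(G)$ over all $\mathcal F$-utilities.

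We now define the agents. Merge repeated terms, leaving $n_0\le|\mathcal F|n^k$ of them, and then split term $e$ into $\lceil w_en_0\rceil$ equal pieces. This gives $n_T\le2n_0$ terms, each of weight at most $2/n_T$. There is one agent $(e,S)$ for each term $e$ and each $S\subseteq\Omega$. Intuitively, its move answers the question "is $z_e$ in $S$?"

Define the linear forms

$$y_{e,S}=\frac{x_{e,\Omega}+x_{e,S}}2,\qquad y_{e,a}=y_{e,\{a\}},\qquad y_{e,i,c}=\sum_{a:\,a_i=c}y_{e,a}.$$

Let $y_{i,c}$ be the average of $y_{e,i,c}$ over the $n_i$ terms containing variable $i$. For a constant $\Pi\ge1$, put

$$\mathrm{val}_e=\sum_aG_e(a)\,y_{e,a}^2,\qquad 
\mathrm{pen}_e=\sum_S\Big(y_{e,S}-\sum_{a\in S}y_{e,a}\Big)^2+\sum_{i\in e,\ c}(y_{e,i,c}-y_{i,c})^2,$$

$$H=\sum_ew_e\,\mathrm{val}_e-\frac{\Pi}{n_T}\sum_e\mathrm{pen}_e.\tag{5}$$

If all agents answer truthfully about some $z$, with $+1$ for yes, the penalties vanish and $H=G(z)$. So $H$ extends $G$. It is a quadratic form in the moves, and hence a spin glass.

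Since

$$\sum_{e\ni i}(y_{e,i,c}-y_{i,c})^2=\sum_{e\ni i}y_{e,i,c}^2-\frac1{n_i}\Big(\sum_{e\ni i}y_{e,i,c}\Big)^2,$$

the absolute row sums of its coupling matrix are at most $C\Pi/n_T$, where $C$ depends only on $q$ and $k$. Give every agent this scale. Then $p$ is uniform, and

$$\kappa\le2,\qquad \Lambda=O(\log n),\qquad W=O(\Pi).\tag{6}$$

The WLU of agent $(e,S)$ involves only terms that share a variable with $e$.

### (iii) The read-out and the main theorem

Perform $r$ independent runs. Collect each agent's $r$ tallies in a vector and divide it by $\sqrt r$. Substitute these vectors for the moves in the forms $y_{i,c}$. The resulting $q$-tuple $(y_{i,c})_c$ of vectors in $\mathbb R^r$ is the **type** of variable $i$.

We call $k$ types **$\eta$-consistent** with a distribution $\nu$ on $\Omega$ if

$$|y_{i,c}\cdot y_{j,c'}-\nu(a_i=c,\ a_j=c')|\le\eta\quad\text{for all }i,j,c,c'.$$

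**Lemma 4** *Fix $r$ and $0<\eta\le1$. There is a random function $f$, given by a finite table, that maps a type and a label in $\{1,\dots,\lceil1/\eta\rceil\}$ to $[q]$ and has the following property. If $y_1,\dots,y_k$ are $\eta$-consistent with $\nu$ and the labels $l_1,\dots,l_k$ are distinct, then for all $\phi\in\mathcal F$,*

$$E\,\phi\big(f(y_1,l_1),\dots,f(y_k,l_k)\big)\ge\alpha_{\mathcal F}E_\nu\phi-O(\eta).$$

*The implied constant depends only on $q$ and $k$.*

This lemma combines the folding and robustness arguments of [15] with a minimax argument in the manner of [2, 3]. We prove it in the form we need.

The designer draws $f$ once, without looking at $G$. Each variable draws an independent uniform label $l_i$ and is set to $z_i=f(y_i,l_i)$, where $y_i$ is its type.

**Theorem 3** *Fix $\mathcal F$ and $\varepsilon>0$. There are constants $\Pi,\delta,r$ and a distribution over tables $f$, depending only on $\mathcal F$ and $\varepsilon$, with the following property. For every $\mathcal F$-utility $G$ on $n\ge2$ variables, the $r$ runs of the collective of Section 1 on the spin glass of Eq. 5 take $O(\log^{10}n)$ steps, and*

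$$E\,G(z)\ge(\alpha_{\mathcal F}-\varepsilon)\max G.$$

*The implied constant depends only on $\mathcal F$ and $\varepsilon$.*

There is no restriction on the weights, or on the number of terms containing a variable. The theorem covers, for example, satisfiability with a fixed clause length, Potts models, and spin glasses with $k$-spin interactions.

### (iv) Comparison with the team game

Consider a chain of $n$ spins whose $n-1$ couplings are independent uniform signs. Let $G$ count the satisfied bonds, so that $\max G=n-1$. By Thm. 2(ii), the WLU collective reaches expected world utility $(1-\varepsilon)\max G$ in $O(\log^{10}n)$ steps for fixed $\varepsilon$.

**Theorem 4** *Suppose the agents on this chain learn about the couplings only through the values of $G$ at their joint moves. They may use arbitrary randomized algorithms and pool all their information. Then the joint move $x$ that they choose after $t$ steps satisfies*

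$$\frac{E\,G(x)}{\max G}\le\frac12+\sqrt{\frac{t\ln n}{2(n-1)}}.$$

Both kinds of private utility are factored, and they have the same Nash equilibria. The gap comes from what the payoffs let the agents learn, as [17] anticipated.

### (v) Limits of these results

The exponents and constants are large, and we make no claim about practical system sizes. The guarantees concern the expected utility of the final read-out, not the play during learning. In Thm. 3 the private utilities are factored with respect to the extension $H$, and the joint moves during learning need not encode any $z$. World utilities with terms of unbounded order are not covered.

## A Proofs

We use Hölder's inequality for the Schatten norms $\|\cdot\|_a$, of which $\|\cdot\|_2$ is the Frobenius norm. Note that $\|M\|_{2L}^{2L}=\Phi$.

**Proof of Lemma 1:** Consider an episode of length $L$, and let $Q_t,Z_t,m_t$ be the quantities of Eq. 1 at stage $t$. An episode of length $t$ has outcome distributed as $m_t$. So the quantity to be bounded is

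$$\bar b=\frac1L\sum_{t=1}^LE\sum_i\mu_im_{t,i}^2.$$

We bound the response of $m_L$ to $Z_1$ from above and from below.

*Step 1: a formula for the response.* Let $F_t(Q)$ and $U_t(m)$ be the expected value of $m_L$ when the episode is continued from $Q_t=Q$ and from $m_t=m$, respectively. Then

$$U_L(m)=m,\qquad F_t(Q)=U_t(\tanh(T^{-1}Q)),\qquad U_{t-1}(m)=E\,F_t(B\bar x+sZ),$$

where $\bar x$ averages $R$ independent joint moves of mean $m$. Each $U_t$ is a polynomial, so each $F_t$ is smooth with bounded derivatives. Writing a prime for the Jacobian matrix,

$$F_t'(Q_t)=U_t'(m_t)\,\Theta_tT^{-1},\qquad \Theta_t=\operatorname{diag}(1-m_{t,i}^2).$$

To differentiate $U_{t-1}$, let $B_j$ be column $j$ of $B$, and let $x_j^1$ be agent $j$'s first move in stage $t$. Replacing that move by $h\in[-1,1]$ changes $Q_t$ to

$$Q^h=Q_t+s\,a_j(h),\qquad a_j(h)=B_j\,\frac{h-x_j^1}{Rs}.$$

The $R$ moves of agent $j$ enter symmetrically, and each equals $+1$ with probability $(1+m_j)/2$. Hence

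$$\partial_jU_{t-1}=\frac R2\,E[F_t(Q^{1})-F_t(Q^{-1})]=\frac12\int_{-1}^1E[F_t'(Q^h)]\,B_j\,dh.$$

The vector $a_j(h)$ is independent of $Z_t$. We can therefore absorb the shift into the Gaussian density, and obtain

$$\partial_jU_{t-1}=E[F_t'(Q_t)B_j\theta_{t,j}],\qquad 
\theta_{t,j}=\frac12\int_{-1}^1e^{a_j(h)\cdot Z_t-|a_j(h)|^2/2}\,dh.$$

Put $\Delta_L=\Theta_L$, and $\Delta_t=\operatorname{diag}(\theta_{t+1,j})\,\Theta_t$ for $t<L$. The Markov property gives

$$F_1'(Q_1)B=E[\Delta_LA\,\Delta_{L-1}A\cdots\Delta_1A\mid Q_1].\tag{A.1}$$

*Step 2: the upper bound.* Let

$$Y=\operatorname{tr}(\Delta_LM\cdots\Delta_1M\,M^L),\qquad C=BA^L.$$

The diagonal change of basis from $A$ to $M$ commutes with every $\Delta_t$. So Gaussian integration by parts in $Z_1$, together with Eq. A.1, gives

$$E[Z_1\cdot Cm_L]=s\,E\operatorname{tr}(C\,F_1'(Q_1))=s\,EY.$$

We have $C=B^{1/2}(B^{1/2}T^{-1}B^{1/2})^LB^{1/2}$. The matrix in parentheses is self-adjoint for $\langle\cdot,\cdot\rangle$ and has the spectrum of $A$. So the operator norm of $C$ for that inner product is at most $\lambda^L\le\sqrt\Phi$.

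Since $\langle m_L,m_L\rangle\le1$, it follows that $|Cm_L|\le e^{\Lambda/2}\sqrt\Phi$. Also $E|Z_1|\le\sqrt N\le e^{\Lambda/2}$. Because $\Phi>\Phi^*$,

$$EY\le e^\Lambda\sqrt\Phi/s<\Phi/2.\tag{A.2}$$

*Step 3: the lower bound.* Since $|B_j|\le\sqrt\kappa/2$, we have $|a_j(h)|\le\sqrt\kappa/(Rs)\le s$. Put

$$\zeta=\max_{t,j}\frac{|B_j\cdot Z_t|}{|B_j|},\qquad \omega=s\zeta+\frac{s^2}2.$$

Every $\theta_{t,j}$ lies in $[e^{-\omega},e^\omega]$. So $\Delta_t$ has operator norm at most $e^\omega$, and

$$|1-(\Delta_t)_{ii}|\le m_{t,i}^2+e^\omega-1.$$

Replace $\Delta_1,\dots,\Delta_L$ by $I$ one at a time, and use cyclicity of the trace:

$$Y-\Phi=\sum_{t=1}^L\operatorname{tr}\Big([(\Delta_t-I)M^L]\,[M^t\Delta_LM\cdots\Delta_{t+1}M]\Big).$$

The second bracket contains exactly $L$ factors $M$. By Hölder's inequality, its Frobenius norm is at most $e^{L\omega}\sqrt\Phi$. For the first bracket, using $m_{t,i}^4\le m_{t,i}^2$,

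$$\|(\Delta_t-I)M^L\|_2=\Big(\Phi\sum_i\mu_i(1-(\Delta_t)_{ii})^2\Big)^{1/2}
\le\sqrt\Phi\,\Big[\Big(\sum_i\mu_im_{t,i}^2\Big)^{1/2}+e^\omega-1\Big].$$

Now $Le^{L\omega}(e^\omega-1)\le e^{2L\omega}-1$. Taking expectations and applying Cauchy–Schwarz,

$$EY/\Phi\ge2-Ee^{2L\omega}-L\sqrt{\bar b\;Ee^{2L\omega}}.\tag{A.3}$$

The variable $\zeta$ is the largest absolute value of $NL$ standard Gaussians. With $h_0=\sqrt{2\ln(2NL)}$, this gives $Ee^{h_0\zeta}\le2NL\,e^{h_0^2/2}=e^{h_0^2}$. Our parameters satisfy $(2Ls)^2=\delta/(40L)\le h_0^2\le2\delta L$. So Jensen's inequality gives

$$Ee^{2L\omega}\le e^{Ls^2+2Lsh_0}\le e^{\delta}\le5/4.$$

If $\bar b\le2\sigma^2=1/(20L^2)$, then Eq. A.3 gives $EY/\Phi\ge3/4-1/4=1/2$. This contradicts Eq. A.2. **QED.**

**Proof of Lemma 2:** Condition on the temperatures at the start of a season, and put $\beta_i=\gamma(b_i-\sigma^2)$. Eq. 2 replaces $A$ by $(I+D)A$, where $D$ is diagonal with entries $D_i=-\beta_i/(1+\beta_i)$. We have $|D_i|\le\gamma$ and $D_i\le-\beta_i+\gamma^2$.

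The new potential is $\Phi^+=\operatorname{tr}((I+D)M)^{2L}$. Expand the product. By Hölder's inequality, a term with $j$ factors $D$ has absolute value at most $\gamma^j\Phi$. Therefore

$$\frac{\Phi^+}\Phi\le1+2L\sum_i\mu_iD_i+\big[(1+\gamma)^{2L}-1-2L\gamma\big].$$

The bracket is at most $(2L\gamma)^2$. Since $4L\gamma=\sigma^2$, we get

$$\frac{\Phi^+}\Phi\le1-2L\gamma\Big(\sum_i\mu_ib_i-2\sigma^2\Big).$$

If $\Phi>\Phi^*$, Lemma 1 gives $E\Phi^+\le\Phi$. Otherwise $\Phi^+\le\Phi+\Phi^*$. Initially $\Phi\le N\le\Phi^*$. So after any $\tau\le K$ seasons,

$$E\Phi\le(K+1)\Phi^*\le6401\cdot640\,L^8\delta^{-3}e^{2\Lambda}\le L^{11}e^{2\Lambda+16}\le e^{\delta L}.$$

By Jensen's inequality, $E\lambda_\tau\le(E\Phi)^{1/(2L)}\le e^{\delta/2}\le1+\delta$. **QED.**

**Proof of Lemma 3:** Let $\Psi(h)=\int_0^h\operatorname{artanh}$, so that $\Psi''\ge1$ and $\Psi(h)\ge h^2/2$. Define

$$\mathcal E(m)=\tfrac12\langle m,Bm\rangle-\sum_ip_iT_i\Psi(m_i).$$

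Consider a stage that takes $m$ to $m^+$. Write $Q=Bm+\zeta$, where now $\zeta=B(\bar x-m)+sZ$. Since $Q_i=T_i\Psi'(m_i^+)$,

$$T_i[\Psi(m_i^+)-\Psi(m_i)]\le Q_i(m_i^+-m_i)-\tfrac12T_i(m_i^+-m_i)^2.$$

Since $B$ is positive semidefinite, the first term of $\mathcal E$ increases by at least $\langle Bm,m^+-m\rangle$. Hence

$$\mathcal E(m^+)-\mathcal E(m)\ge\sum_ip_i\Big[\tfrac12T_i(m_i^+-m_i)^2-\zeta_i(m_i^+-m_i)\Big]\ge-\sum_i\frac{p_i\zeta_i^2}{2T_i}.$$

We have $E\zeta_i^2\le1/R+s^2\le2s^2$. By Eq. 4, each stage lowers the expectation of $\mathcal E$ by at most $2\lambda s^2$. Since $\mathcal E(0)=0$, the outcome satisfies

$$E\Big[\langle m,Bm\rangle-\sum_ip_iT_im_i^2\Big]\ge2E\,\mathcal E(m)\ge-4L\lambda s^2=-\delta\sigma^2\lambda.$$

**QED.**

**Proof of Thm. 1:** Let $v_i$ list the $KL$ outcomes of agent $i$, divided by $\sqrt{KL\sigma^2}$. It is nonzero almost surely. Its entries have absolute value at most $(KL\sigma^2)^{-1/2}=\delta\sqrt{\gamma/L}\le\delta^3$.

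Given the temperatures, the episodes of a season are independent. Each outcome $m$ has the same distribution as $-m$, as one sees by negating all moves and Gaussians of that episode. Later temperatures depend only on squares of outcomes. So negating any chosen set of outcomes preserves their joint distribution. This proves the representation of the tallies.

For any vectors $v_i$, put $\mathcal B(v)=\sum_{i,j}p_iB_{ij}\,v_i\cdot v_j$. Let $V$ be its maximum over unit vectors. Then $1/2\le V\le1$, the lower bound coming from orthogonal vectors. Part (ii) is the statement $E\mathcal B(u)\ge V-5\delta$.

Let $T_i^\tau$ be the temperature after $\tau$ seasons, let $b_i^\tau$ be the mean square in the next season, and put $\bar T^\tau=\sum_ip_iT_i^\tau$. The inequality $M\preceq\lambda I$ says that $(p_iB_{ij})\preceq\lambda\operatorname{diag}(p_iT_i)$. So $V\le\lambda_\tau\bar T^\tau$. By Lemma 2 and Jensen's inequality,

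$$E\bar T^\tau\ge V/(1+\delta)\ge V-\delta.$$

Summing Eq. 2 over seasons gives

$$\sum_{\tau<K}T_i^\tau b_i^\tau=\sigma^2\sum_{\tau<K}T_i^\tau+\frac{T_i^K-1}\gamma.$$

Now sum Lemma 3 over all episodes, and use $K\sigma^2\gamma=\delta^{-2}$:

$$E\mathcal B(v)\ge V-\delta+\delta^2(E\bar T^K-1)-\delta(1+\delta)\ge V-3\delta+\delta^2E\bar T^K.\tag{A.4}$$

Next we bound $\iota_i=|v_i|^2-1$. With $\beta_i^\tau=\gamma(b_i^\tau-\sigma^2)$,

$$\sum_\tau\beta_i^\tau=\frac{\iota_i}{\delta^2},\qquad \sum_\tau(\beta_i^\tau)^2\le\gamma\sum_\tau|\beta_i^\tau|\le\frac{\gamma(\iota_i+2)}{\delta^2}.$$

Since $\beta-\beta^2\le\ln(1+\beta)\le\beta$ for $|\beta|\le1/2$,

$$\delta^2\ln T_i^K\le\iota_i\le\delta^2\ln T_i^K+\gamma(\iota_i+2).\tag{A.5}$$

Let $\bar\iota=E\sum_ip_i\iota_i$. The spectrum of $B$ lies in $[0,1]$, so $E\mathcal B(v)\le1+\bar\iota$. As $V\ge3\delta$, Eq. A.4 gives $E\bar T^K\le(1+\bar\iota)/\delta^2$. Average the upper bound in Eq. A.5 and apply Jensen's inequality:

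$$(1-\gamma)\bar\iota\le\delta^2(2\ln\delta^{-1}+\bar\iota)+2\gamma.$$

Because $\delta\le1/10$ and $\gamma\le\delta^3/160$, this gives $\bar\iota\le\delta/2$.

By Eqs. 4 and A.5, the negative part of $\iota_i$ is at most $\delta^2\max(0,\ln2\lambda_K)\le\delta^2\lambda_K$. Therefore

$$E\sum_ip_i|\iota_i|\le\delta/2+2\delta^2(1+\delta)\le\delta,$$

which is (i).

Finally, $|v_i||v_j|$ lies between $|v_i|^2$ and $|v_j|^2$, so

$$\big||v_i||v_j|-1\big|\le|\iota_i|+|\iota_j|.\tag{A.6}$$

The matrix $(p_i|B_{ij}|)$ is symmetric, with row sums at most $p_i$. Hence $|\mathcal B(u)-\mathcal B(v)|\le2\sum_ip_i|\iota_i|$. Together with (i) and Eq. A.4, this proves (ii). **QED.**

**Proof of Thm. 2:** Use the representation in Thm. 1, and condition on the $v_i$. Call a bond $ij$ good if $|v_i|^2,|v_j|^2\ge1/2$. By Thm. 1(i), the other bonds have expected total weight at most $4\delta W$.

For a good bond, the entries of $u_i$ and $u_j$ have absolute value at most $2\delta^3$. Let $F$ be a function on $\mathbb R^2$ with fourth derivatives $O(\delta^{-4})$. Replace the signs in $X$ by standard Gaussians one at a time. The first three moments agree, so by Taylor's theorem $EF(X\cdot u_i,X\cdot u_j)$ changes in total by

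$$O(\delta^{-4})\sum_l(u_{i,l}^4+u_{j,l}^4)=O(\delta^2).$$

Choose smooth functions $h:\mathbb R\to[-1,1]$ and $\psi$, with $j$th derivatives $O(\delta^{-j})$ for $j\le4$, such that $h=\operatorname{sgn}$ outside $[-\delta,\delta]$ and $1_{[-\delta,\delta]}\le\psi\le1_{[-2\delta,2\delta]}$. Then

$$|\operatorname{sgn}a\operatorname{sgn}a'-h(a)h(a')|\le2\psi(a)+2\psi(a').$$

The Gaussian mean of $\psi$ is $O(\delta)$. Applying the replacement to $h(a)h(a')$ and to $\psi$ shows that $E\,x_ix_j$ is within $O(\delta)$ of its value for Gaussian $X$.

Let $\vartheta$ be the angle between $u_i$ and $\operatorname{sgn}(J_{ij})u_j$. For Gaussian $X$, the bond is satisfied with probability $1-\vartheta/\pi$. It contributes $|J_{ij}|\cos^2(\vartheta/2)$ to $H(u)$. By the definition of $\alpha_{GW}$,

$$1-\vartheta/\pi\ge\alpha_{GW}\cos^2(\vartheta/2).$$

Sum over bonds, and use Thm. 1(ii) and $\max G\ge W/2$. This proves (i).

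For (ii), use $\vartheta/\pi\le\sin(\vartheta/2)$. By Thm. 1(ii), the expected weighted average of $\sin^2(\vartheta/2)$ is at most $\eta+5\delta$. Now apply Cauchy–Schwarz. **QED.**

**Proof of Lemma 4:** Vectors in consistent types have norm at most 2. Round them to a finite $\eta$-net of the ball of radius 2. This turns $\eta$-consistency into $\eta'$-consistency, with $\eta'=O(\eta)$. It suffices to define $f$ on the finite set of labelled net types, giving it a fixed value on types outside the ball.

Consider the following finite zero-sum game. One player chooses $f$. The other chooses $\phi\in\mathcal F$ and $k$ net types with distinct labels that are $\eta'$-consistent with some $\nu$. Take the $\nu$ that maximizes $E_\nu\phi$. The first player receives $\phi(f(\cdot),\dots,f(\cdot))-\alpha_{\mathcal F}E_\nu\phi$.

A mixed strategy of the second player is an $\mathcal F$-utility $G$ whose variables are labelled types, with a distribution $\nu_e$ attached to each term. The best reply $f$ achieves $\max G\ge\alpha_{\mathcal F}\mathrm{SDP}(G)$. By the minimax theorem, it is therefore enough to show that

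$$\mathrm{SDP}(G)\ge\sum_ew_eE_{\nu_e}G_e-O(\eta).\tag{A.7}$$

For each variable $i$, let $\nu_i$ be its marginal in one fixed term containing it. Its marginal in any other term is within $O(\eta)$ of $\nu_i$, since both are that close to $(|y_{i,c}|^2)_c$.

Let $1,\chi_1,\dots,\chi_{q-1}$ be orthonormal functions on $[q]$ under the uniform distribution. For $1\le h<q$, put

$$\bar\chi_{ih}=E_{\nu_i}\chi_h,\qquad o_{ih}=\sum_c(\chi_h(c)-\bar\chi_{ih})\,y_{i,c}.$$

Let $\Gamma$ be the Gram matrix of the vector $(1,0)$, indexed by 0, and the vectors $(\bar\chi_{ih},o_{ih})$. By consistency, for all $i,j\in e$, including $i=j$,

$$\Gamma_{0,ih}=E_{\nu_e}\chi_h(a_i)+O(\eta),\qquad 
\Gamma_{ih,jh'}=E_{\nu_e}[\chi_h(a_i)\chi_{h'}(a_j)]+O(\eta).$$

Let $t=C'\eta$, for a large constant $C'$. We may assume $t<1$, since otherwise Eq. A.7 is trivial. Put

$$\Gamma^+=(1-t)\Gamma+tI+D.$$

Here $D$ has one diagonal block for each variable, chosen to make block $i$ of $\Gamma^+$ equal to $(1-t)(E_{\nu_i}\chi_h\chi_{h'})+tI$. The entries of $D$ are $O(\eta)$, independently of $C'$. So $\Gamma^+$ is positive semidefinite for large $C'$.

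For each term, put

$$\nu_e^+(a)=(1-t)\nu_e(a)+q^{-k}\Big(t+\sum_\chi c_\chi\,\chi(a)\Big).$$

The sum runs over the functions $\chi_h(a_i)$ and $\chi_h(a_i)\chi_{h'}(a_j)$ with $i<j$. These are orthonormal and have mean zero under the uniform distribution. We can therefore choose $c_\chi=O(\eta)$, with a bound independent of $C'$, so that their means under $\nu_e^+$ equal the corresponding entries of $\Gamma^+$.

For large $C'$, $\nu_e^+$ is a probability distribution. Its marginal at $i$ is $(1-t)\nu_i+t/q$, since the two give the same mean to every $\chi_h$. So it also matches the diagonal blocks of $\Gamma^+$.

Let $v_0$ and $\tilde v_{ih}$ have Gram matrix $\Gamma^+$, and put

$$v_{i,c}=q^{-1}\Big(v_0+\sum_h\chi_h(c)\,\tilde v_{ih}\Big).$$

The indicator of $a_i=c$ equals $q^{-1}(1+\sum_h\chi_h(c)\chi_h(a_i))$. So these vectors and the $\nu_e^+$ are feasible for the relaxation. Each $\nu_e^+$ is within $O(\eta)$ of $\nu_e$, which proves Eq. A.7. **QED.**

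**Proof of Thm. 3:** Let $1/\eta$ be a large integer, and take $\Pi=\eta^{-3}$, $\delta=\eta^4$ and $r=\eta^{-4}$. The time bound follows from Eqs. 3 and 6. In the rest of the proof, implied constants depend only on $q$ and $k$.

Apply Thm. 1 to the spin glass of Eq. 5, writing $\rho,\rho'$ for agents. Let $\bar u_\rho$ be fixed unit vectors with $\bar u_\rho\cdot\bar u_{\rho'}=E\,u_\rho\cdot u_{\rho'}$. Evaluate the forms $y$ at $\bar u$, reading squares as squared norms. Since $H$ extends $G$ and $\delta W=O(\eta)$,

$$\sum_ew_e\,\mathrm{val}_e-\frac\Pi{n_T}\sum_e\mathrm{pen}_e=E\,H(u)\ge\max G-O(\eta).\tag{A.8}$$

As $\mathrm{val}_e\le q^k$, the average penalty is $O(\eta^3)$. So all but an $O(\eta)$ fraction of the terms have $\mathrm{pen}_e\le\eta^2$.

Fix such a term. Because the $\bar u$ are unit vectors, $|y_{e,S}|^2=y_{e,S}\cdot\bar u_{e,\Omega}$ for every $S$. Also, $y_{e,S}$ is within $\eta$ of $\sum_{a\in S}y_{e,a}$. Taking $S=\{a,a'\}$, and then $S=\Omega$, gives

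$$y_{e,a}\cdot y_{e,a'}=O(\eta)\quad(a\ne a'),\qquad \sum_a|y_{e,a}|^2=1+O(\eta).$$

Let $\nu_e(a)$ be proportional to $|y_{e,a}|^2$. Since $|y_{e,i,c}-y_{i,c}|\le\eta$, for all $i,j\in e$ we have

$$y_{i,c}\cdot y_{j,c'}=\nu_e(a_i=c,\ a_j=c')+O(\eta),\qquad E_{\nu_e}G_e=\mathrm{val}_e+O(\eta).\tag{A.9}$$

Next we compare these inner products with those of the actual types. In one run, $\xi_\rho\xi_{\rho'}$ is distributed as $|v_\rho||v_{\rho'}|(X\cdot u_\rho)(X\cdot u_{\rho'})$. The product $(X\cdot u_\rho)(X\cdot u_{\rho'})$ has mean $\bar u_\rho\cdot\bar u_{\rho'}$ and second moment at most 3. Given the $v$'s, its expected absolute value is at most 1. By Eq. A.6, the average over the $r$ independent runs satisfies

$$E\Big|\frac1r\sum_{\text{runs}}\xi_\rho\xi_{\rho'}-\bar u_\rho\cdot\bar u_{\rho'}\Big|\le\sqrt{3/r}+E|\iota_\rho|+E|\iota_{\rho'}|.$$

Let $I_i$ be the average of $E|\iota_\rho|$ over the agents of the terms containing variable $i$. The form $y_{i,c}$ involves only those agents, with coefficients $O(1/n_i)$. So $y_{i,c}\cdot y_{j,c'}$ for the actual types differs from its value at $\bar u$ by $O(\eta^2+I_i+I_j)$ in expectation.

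The average of $I_i$ over all pairs $(e,i)$ with $i\in e$ equals the average of $E|\iota_\rho|$ over all agents. By Thm. 1(i), this is at most $\delta$. By Markov's inequality, the expected fraction of terms in which some inner product is off by more than $\eta$ is $O(\eta)$.

Every term has weight at most $2/n_T$. So by Eq. A.9, outside a set of terms of expected weight $O(\eta)$, the types in term $e$ are $C''\eta$-consistent with $\nu_e$, for a constant $C''$. Take $f$ from Lemma 4 with parameter $C''\eta$. The labels in a term collide with probability $O(\eta)$. Lemma 4 and Eqs. A.8 and A.9 now give

$$E\,G(z)\ge\alpha_{\mathcal F}\sum_ew_e\,\mathrm{val}_e-O(\eta)\ge\alpha_{\mathcal F}\max G-O(\eta).$$

Finally, $\max G$ is at least the smallest uniform mean of a member of $\mathcal F$, which is positive. Choosing $\eta$ small in terms of $\mathcal F$ and $\varepsilon$ completes the proof. **QED.**

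**Proof of Thm. 4:** Fix the agents' random numbers. Their final move is then determined by $t$ observed values in $\{0,\dots,n-1\}$. So it belongs to a list of at most $n^t$ joint moves that does not depend on the couplings.

For any fixed $x$, $G(x)$ is a sum of $n-1$ independent fair bits. Thus $G(x)-(n-1)/2$ is sub-Gaussian with variance proxy $(n-1)/4$. Its expected maximum over the list is at most $\sqrt{(n-1)\,t\ln n/2}$. Divide by $n-1$, and average over the random numbers. **QED.**
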